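# LOCAL MINIMIZERS IN CENSORED $l_1$ APPROXIMATION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Womersley (1986) stated multiplier conditions as necessary and sufficient for a (strict) local minimizer of $F(x)=\sum_{i=1}^m|y_i-\max(z_i,x^Ta_i)|$, expressly allowing linearly dependent active vectors. In that generality necessity is false for every dimension $n\ge3$, even at a unique global minimizer.

This paper gives a short proof of a corrected theorem, using one min-max identity and separation of convex sets. The argument characterizes local and strict local minimizers for arbitrary data. It shows that the original conditions are always sufficient, and are necessary if the active vectors are independent or at most one observation is at a concave kink. A further argument proves necessity when the active vectors have rank at most two.

**Key words.** censored $l_1$ approximation, optimality conditions, degeneracy, zonotope containment

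**AMS subject classification.** 90C26, 90C46

## 1. Introduction

Given $y_i,z_i\in\mathbb R$ and $a_i\in\mathbb R^n$, censored $l_1$ approximation seeks a minimizer of

$$
F(x)=\sum_{i=1}^m f_i(x^Ta_i),\qquad f_i(t)=|y_i-\max(z_i,t)|. \tag{1.1}
$$

The case $z_i=0$ defines Powell's estimator for censored regression [7]. Since $F$ need not be convex, a descent method needs a test for local optimality. The main theorem of Womersley [11, Theorem 2] offers such a test, in the form of the multiplier conditions (1)–(3) reproduced in §3.

**That theorem cannot be proved as printed, because its necessity assertion is false.** It explicitly includes degenerate points, where the active vectors are linearly dependent, and §4 gives a degenerate counterexample with three variables and six observations. What is proved here is the following.

- A corrected characterization of local and strict local minimizers holds at every point, degenerate or not (Theorem 2).
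- The sufficiency assertions of [11] hold without restriction. The necessity assertions hold at nondegenerate points, and at points where at most one observation is at a concave kink (Theorem 3).
- The necessity assertions also hold when the active vectors have rank at most two (Theorem 4). With the counterexample, this shows that the printed theorem is true for all data exactly when $n\le2$.

The argument in [11] passes through Clarke's generalized gradient, a sum rule and a lemma on descent directions. It then uses an estimate for sufficiency and constructs directions from bases for necessity and for strictness. None of these steps is needed here. Near a given point, $F$ is the minimum of finitely many convex functions, each of which has an ordinary multiplier rule. Womersley's conditions say that the multipliers of these functions can be chosen additively, and this is automatic when they are unique. The whole proof consists of Lemma 1 and Theorems 2 and 3. A direct proof of the interpolation theorem [11, Theorem 1] is also included.

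Several ingredients are known in other settings. Theorem 2 specializes the standard principle that local minimality of a difference of polyhedral convex functions is an inclusion between polytopes. See Tian and So [10] for a recent use, and Froese et al. [4, §6] for the version with zonotopes (sums of segments). After centring and scaling, conditions (1) and (2) become the zonotope containment test of Sadraddini and Tedrake [9, Theorem 3]. They derive it by linear programming duality, prove it exact for independent generators, and give a numerical example in $\mathbb R^3$ where it is not exact; see also [6]. The vectors used in §4 occur in an example of Bertschinger and Rauh [1, Example 18] on the comparison of channels. The proofs of the theorems below do not invoke any of these results.

## 2. Differential properties

Fix $x$ and put $t_i=x^Ta_i$. In the notation of [11], let

$$
\begin{aligned}
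\Gamma_1&=\{i: t_i=y_i>z_i\}, &\Gamma_2&=\{i: t_i=z_i\ge y_i\},\\
\Gamma_3&=\{i: t_i=z_i<y_i\}, &\Gamma_4&=\{i: t_i>z_i,\ t_i\ne y_i\}.
\end{aligned}
$$

The remaining indices have $t_i<z_i$. The *active* set $\mathcal A=\Gamma_1\cup\Gamma_2=\{i:t_i=\max(y_i,z_i)\}$ lists the convex kinks, and $\Gamma_3$ lists the concave kinks. Let $A$ be the matrix with columns $a_i$, $i\in\mathcal A$, and set

$$
g=\sum_{i\in\Gamma_4}\operatorname{sign}(t_i-y_i)\,a_i,\qquad
g_J=g-\sum_{j\in J}a_j\quad\text{for }J\subseteq\Gamma_3. \tag{2.1}
$$

With $u_i=1$ on $\Gamma_1$ and $u_i=0$ on $\Gamma_2$, define a box and its image by

$$
Q=\prod_{i\in\mathcal A}[-1,u_i],\qquad P=AQ\subset\mathbb R^n. \tag{2.2}
$$

If $\mathcal A$ is empty, then $P=\{0\}$.

**LEMMA 1.** *For all sufficiently small $s\in\mathbb R^n$,*

$$
F(x+s)-F(x)=\min_{J\subseteq\Gamma_3}\ \max_{p\in P}\ s^T(g_J-p). \tag{2.3}
$$

*Proof.* For small $\delta$, the increment $f_i(t_i+\delta)-f_i(t_i)$ equals

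$$
|\delta|,\qquad \max(0,\delta),\qquad \min(0,-\delta),\qquad \operatorname{sign}(t_i-y_i)\,\delta
$$

on $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4$ respectively, and vanishes for the other indices. The first two expressions are $\max\{-\lambda_i\delta:-1\le\lambda_i\le u_i\}$. Put $\delta=s^Ta_i$ and sum over $i$. □

The right side of (2.3) is positively homogeneous in $s$, so it is the directional derivative $F'(x;s)$.

Separation will be used in its usual form [8, Theorem 13.1]. If $C$ is a nonempty compact convex set, then $v\in C$ if and only if $\max_{p\in C}s^T(v-p)\ge0$ for all $s$. Likewise $v\in\operatorname{int}C$ if and only if this maximum is positive for all $s\ne0$.

## 3. Characterization of minimizers

The interpolation theorem follows from the familiar argument that pushes a minimizer of a concave function to a vertex. It is not used in the later proofs.

**THEOREM 1.** *Let $a_1,\dots,a_m$ have rank $r$. Then $F$ has a global minimizer at which $\operatorname{rank}A=r$.*

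*Proof.* Put $c_i=\max(y_i,z_i)$. To the right of $c_i$ the function $f_i$ is affine, and to the left it is constant or equals $\min(y_i-z_i,y_i-t)$. Hence it is concave on each side of $c_i$.

Suppose $\operatorname{rank}A<r$ at $x$, and take $s$ orthogonal to the active vectors but not to every $a_i$. The numbers $(c_i-x^Ta_i)/s^Ta_i$ with $s^Ta_i\ne0$ are nonzero, and they cut $\mathbb R$ into closed segments and half-lines. On the piece containing $0$, the function $\alpha\mapsto F(x+\alpha s)$ is concave and nonnegative, so it is least at an endpoint. There the old active indices remain active and are joined by one with $s^Ta_i\ne0$. Thus the rank rises without an increase in $F$.

Repeating this step leads from any $x$ to a point with $\operatorname{rank}A=r$. At such a point $\mathcal A$ determines every $x^Ta_i$, so only finitely many values of $F$ occur. The least of them is the global minimum. □

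The next result is the corrected characterization. It makes no assumption on the active vectors.

**THEOREM 2.** *The point $x$ is a local minimizer of $F$ if and only if $g_J\in P$ for every $J\subseteq\Gamma_3$. It is a strict local minimizer if and only if $g_J\in\operatorname{int}P$ for every $J\subseteq\Gamma_3$.*

*Proof.* By (2.3) and homogeneity, $x$ is a local minimizer exactly when $\max_{p\in P}s^T(g_J-p)\ge0$ for all $J$ and $s$. It is a strict one exactly when these maxima are positive for $s\ne0$. Apply separation to each $g_J$. □

Womersley's conditions on vectors $\lambda$ and $\mu^{(j)}$, $j\in\Gamma_3$, in $\mathbb R^{\mathcal A}$ are as follows.

**(1)** $A\lambda=g$, and $A\mu^{(j)}=a_j$ for all $j\in\Gamma_3$.

**(2)** For all $i\in\mathcal A$,

$$
-1\le\lambda_i-\sum_{j\in\Gamma_3}\max(0,\mu_i^{(j)}),\qquad
\lambda_i+\sum_{j\in\Gamma_3}\max(0,-\mu_i^{(j)})\le u_i. \tag{3.1}
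$$

**(3)** The vectors $a_i$, $i\in\mathcal A$, for which both inequalities (3.1) are strict span $\mathbb R^n$.

**THEOREM 3.** (a) *If multipliers satisfying* (1) *and* (2) *exist, then $x$ is a local minimizer. If they also satisfy* (3), *then $x$ is a strict local minimizer.*

(b) *Both converses hold if the columns of $A$ are linearly independent, or if $|\Gamma_3|\le1$.*

*Proof.* For $J\subseteq\Gamma_3$ write

$$
\lambda^J=\lambda-\sum_{j\in J}\mu^{(j)}. \tag{3.2}
$$

The two expressions bounded in (3.1) are $\min_J\lambda_i^J$ and $\max_J\lambda_i^J$. Therefore (1) and (2) say precisely that

$$
A\lambda^J=g_J\quad\text{and}\quad\lambda^J\in Q\qquad\text{for all }J\subseteq\Gamma_3. \tag{3.3}
$$

(a) By (3.3), every $g_J$ lies in $P$. Under (3), the coordinates of $\lambda^J$ belonging to a spanning set of columns can be varied slightly without leaving $Q$, so $g_J\in\operatorname{int}P$. Theorem 2 gives both assertions.

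(b) Let $x$ be a local minimizer. By Theorem 2 there are $w^J\in Q$ with $Aw^J=g_J$. If $x$ is strict, then $\operatorname{rank}A=n$ and one can take $w^J\in\operatorname{int}Q$. Indeed, let $q$ be the centre of $Q$. For small $\varepsilon>0$ one has $g_J+\varepsilon(g_J-Aq)=Aw$ with $w\in Q$, and $w^J=(w+\varepsilon q)/(1+\varepsilon)$ will do.

Set $\lambda=w^\emptyset$ and $\mu^{(j)}=w^\emptyset-w^{\{j\}}$. Then $A\lambda^J=g_J=Aw^J$ for all $J$. The equality $\lambda^J=w^J$ holds by construction when $|J|\le1$, and it holds for all $J$ when $A$ is injective. Under either hypothesis (3.3) follows. In the strict case every inequality (3.1) is strict, which gives (3). □

## 4. The degenerate case

Theorem 2 asks for a preimage of each $g_J$ in $Q$. Conditions (1) and (2) ask in addition that these preimages have the additive form (3.2). The following example shows that this is a stronger demand.

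Let $n\ge3$, $m=6$, $z=0$, $y=(0,0,0,0,1,1)^T$ and

$$
a_1=e_1,\quad a_2=e_2,\quad a_3=e_3,\quad a_4=e_1+e_2+e_3,\quad a_5=e_1+e_2,\quad a_6=e_1+e_3,
$$

where $e_k$ is the $k$th unit vector. At the origin $\Gamma_2=\{1,2,3,4\}$, $\Gamma_3=\{5,6\}$, $g=0$ and $Q=[-1,0]^4$. The four vectors $g_J$ are

$$
0,\qquad -a_1-a_2,\qquad -a_1-a_3,\qquad -a_1-a_4.
$$

All lie in $P$, so $F'(0;s)\ge0$ for every $s$. Applying $|1-t|\ge1-t$ to the last two terms of $F$ gives $F(s)\ge F(0)+F'(0;s)$. Hence the origin is a global minimizer.

For a strict version, append $n$ observations $(y,z,a)=(0,-1,e_k/6)$, $k=1,\dots,n$. Their indices belong to $\Gamma_1$ at the origin. Their total contribution to $F$ vanishes only there, so the origin becomes the unique global minimizer.

*In neither version do multipliers satisfying* (1) *and* (2) *exist.* Suppose that they do, and put $\varepsilon=0$ in the first version and $\varepsilon=1/6$ in the second. From (3.3), $\lambda_1^J,\dots,\lambda_4^J\in[-1,0]$ and

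$$
|\lambda_k^J+\lambda_4^J-(g_J)_k|\le\varepsilon\qquad(k=1,2,3).
$$

For $J=\emptyset$, the case $k=1$ gives $\lambda_1^\emptyset\ge-\varepsilon$. For $J=\{5\}$, the case $k=3$ gives $\lambda_4^{\{5\}}\ge-\varepsilon$, and then $k=1$ gives $\lambda_1^{\{5\}}\le-1+2\varepsilon$. Using $k=2$ in place of $k=3$, one finds $\lambda_1^{\{6\}}\le-1+2\varepsilon$. Now (3.2) yields the contradiction

$$
-1\le\lambda_1^{\{5,6\}}=\lambda_1^{\{5\}}+\lambda_1^{\{6\}}-\lambda_1^\emptyset\le-2+5\varepsilon<-1.
$$

The gap in [11] lies in part (b) of the proof of its Theorem 2. A violated inequality is selected first, and the multipliers outside a basis are then given new values. To preserve (1), the basic multipliers must in general change too, after which the selected inequality need no longer be violated.

The six-observation example has $|\Gamma_3|=2$ and $\dim\ker A=1$, so neither hypothesis of Theorem 3(b) can be relaxed by one. It also has $\operatorname{rank}A=3$, and the next result shows that no smaller rank is possible. This result is an analogue of Blackwell's theorem on experiments with two states [2, Theorem 10]; see [1, §4]. The centring and the dual formulation used in its proof appear in [6, Lemma 14 and (32)].

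**THEOREM 4.** *Both converses in Theorem* 3 *hold if $\operatorname{rank}A\le2$.*

*Proof.* Let $x$ be a local minimizer, and choose $q$ and $w^J$ as in the proof of Theorem 3(b). Put $\rho_i=\max_J|w_i^J-q_i|$. The box $Q'=\prod_i[q_i-\rho_i,q_i+\rho_i]$ lies in $Q$, and lies in $\operatorname{int}Q$ if $x$ is strict. Let $N=\{0\}\cup\Gamma_3$ and

$$
b_j=\tfrac12a_j\quad(j\in\Gamma_3),\qquad b_0=g-Aq-\sum_{j\in\Gamma_3}b_j.
$$

As $J$ varies, $A(w^J-q)=g_J-Aq$ runs through all the vectors $b_0+\sum_{j\in\Gamma_3}\pm b_j$. Hence

$$
\sum_{j\in N}|s^Tb_j|=\max_J|s^TA(w^J-q)|\le\sum_{i\in\mathcal A}\rho_i|s^Ta_i|\qquad\text{for all }s. \tag{4.1}
$$

In particular every $b_j$ lies in the range $V$ of $A$. It is enough to find vectors $\nu^{(j)}$ with

$$
A\nu^{(j)}=b_j\quad(j\in N),\qquad\sum_{j\in N}|\nu_i^{(j)}|\le\rho_i\quad(i\in\mathcal A). \tag{4.2}
$$

For then $\lambda=q+\sum_{j\in N}\nu^{(j)}$ and $\mu^{(j)}=2\nu^{(j)}$ satisfy (1), and every $\lambda^J$ lies in $Q'$. This gives (2), and also (3) in the strict case, where $\operatorname{rank}A=n$.

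The tuples $(A\nu^{(j)})_{j\in N}$ permitted by the inequalities in (4.2) form a compact convex subset of $V^N$. By separation, this set contains $(b_j)_{j\in N}$ provided that, for all choices of $s_j\in V$,

$$
\sum_{j\in N}s_j^Tb_j\le\sum_{i\in\mathcal A}\rho_ih(a_i),\qquad\text{where }h(v)=\max_{j\in N}|s_j^Tv|.
$$

Since $\dim V\le2$, the set $\operatorname{conv}\{\pm s_j:j\in N\}$ is a centrally symmetric polygon, a segment or a point. It is therefore a sum of segments $[-d_k,d_k]$; for a polygon, take one edge vector $2d_k$ from each opposite pair. Its support function is $h$, so $h(v)=\sum_k|d_k^Tv|$. Summing (4.1) over $s=d_k$ gives

$$
\sum_{j\in N}s_j^Tb_j\le\sum_{j\in N}h(b_j)\le\sum_{i\in\mathcal A}\rho_ih(a_i).\qquad\square
$$

Finally, every zonotope inclusion $c+\sum_j[-b_j,b_j]\subseteq\sum_i[-v_i,v_i]$ is an instance of Theorem 2 at $x=0$. One takes the observations $(y,z,a)$ to be $(0,-1,v_i)$, $(1,0,2b_j)$ and $(-1,-1,c+\sum_jb_j)$. This has two consequences. First, (4.2) shows that the test of [9] is exact in the plane, where its authors reported finding no counterexample. Second, deciding zonotope inclusion from rational centres and generators is co-NP-complete [5]. Unless $\mathsf P=\mathsf{NP}$, therefore, no linear feasibility problem constructible in polynomial time can replace (1) and (2) as a characterization valid for all data.
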